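\documentclass[reqno]{amsart}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{mathtools}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclarePairedDelimiter{\floor}{\lfloor}{\rfloor}
\DeclarePairedDelimiter{\ceil}{\lceil}{\rceil}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\eps}{\varepsilon}

\title[Lower bounds for branch-and-cut schedulability tests]{Pseudo-polynomial
  lower bounds for branch-and-cut on the standard integer programs for
  uniprocessor schedulability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  RTA (response time analysis) and QPA (quick processor-demand analysis) are
  cutting-plane algorithms for the standard integer programs of FP
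  (fixed-priority) and EDF (earliest-deadline-first) schedulability. Their
  iteration bounds are linear in $N$, the ratio of the largest deadline to the
  smallest period. We prove, with no complexity assumption, that a fixed power
  of $N$ remains necessary for these programs when an algorithm may branch on
  arbitrary integer hyperplanes and add any cut that is valid for the integer
  points of polylogarithmically many (in $N$) aggregated rows. This covers
  Gomory and split cuts of any rank, with coefficients of any size. For every
  $\eps > 0$ we construct FP and EDF systems with $N^{o(1)}$ tasks and
  utilization at most $\eps$ on which every such algorithm takes at least
  $N^{1/3-\eps}$ steps. It also takes at least $I^{1/2-\eps}$ steps, where $I$
  is the number of iterations of RTA or QPA on the same system. Thus, no such
  algorithm can guarantee an essentially better than quadratic speedup over
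  fixed-point iteration. We do not know whether the two exponents are optimal.

  \smallskip
  \noindent\keywordsname: hard real-time scheduling, fixed priority, earliest
  deadline first, branch-and-cut, proof complexity
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

An exact schedulability test for a preemptive uniprocessor system searches an
interval of time for a point where one inequality holds. Under FP
(fixed-priority) scheduling, such a point shows that a task meets its deadlines.
Under EDF (earliest-deadline-first) scheduling, it shows that some deadline is
missed. The search is usually done by fixed-point iteration, which is called RTA
in the first case~\citep{JP86} and QPA in the second~\citep{ZB09}. Its cost is
governed by the ratio
\[
  N = D_{\max} / T_{\min}
\]
of the largest deadline to the smallest period. For $n$ tasks whose utilization
is bounded away from one, $N \cdot \poly(n)$ iterations suffice. This bound is
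pseudo-polynomial, since $N$ can be exponential in the length of the input.

\citet{Singh22} showed that RTA and QPA are cutting-plane algorithms for a
common IP (integer program), and found the member of a family of such algorithms
that converges in the fewest iterations. Every cut in that family raises the
lower bound of one variable. Singh proposed stronger cuts, the polyhedral
approach, and branch-and-cut as routes to much faster tests. When $n$ is fixed,
branching on general hyperplanes does remove the polynomial dependence on
$N$~\citep{Lenstra83}. We ask whether these methods can remove it in general,
for instance by deciding schedulability in $N^{o(1)} \cdot \poly(n)$ steps.

The known hardness results do not answer this question. FP schedulability is
NP-hard and EDF schedulability is coNP-hard, even under bounded
utilization~\citep{ER08, ER10, EY15, EY17}, but both facts are compatible with
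such a running time. Unconditional lower bounds are known for cutting planes on
certain 0/1 programs~\citep{Pudlak97, HC99}. \citet{GP24} extended them to
branching on general hyperplanes, and obtained the bound
$2^{\Omega(d^{1/6-\eps})}$ for clique-coloring programs with $d$ variables. Their
method turns a tree with $S$ leaves into a circuit with $S^{\bigO(\log d)}$
gates. A loss of this kind in the exponent is too large if the goal is a fixed
power of $N$.

Our main result (Theorem~\ref{thm:main}) is that the answer is negative for a
broad class of branch-and-cut algorithms applied to Singh's IP\@. An algorithm in
the class may branch on any integer hyperplane. It may also add any cut that is
valid for the integer points of $(\log N)^c$ nonnegative combinations of its
current inequalities, where $c$ is any constant. For every $\eps > 0$ we
construct FP systems and EDF systems, with $N^{o(1)}$ tasks and utilization at
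most $\eps$, on which every algorithm in the class takes at least
\[
  \max\{N^{1/3-\eps},\ I^{1/2-\eps}\}
\]
steps. Here $I$ is the number of iterations of RTA or QPA on the same system.
Thus, the worst case of fixed-point iteration is optimal in this class up to a
polynomial.

The proof has three parts:
\begin{description}
\item[A lower bound for trees] Suppose that an IP has many integer points of the
  form $f(y) + g(z)$, and that their violations of the constraints follow a
  sparse pattern. We show that every branch-and-cut tree is then large, with no
  logarithmic loss in the exponent (Section~\ref{sec:trees}).
\item[Filters] We realize such a pattern by the fractional parts of multiples of
  a single integer. If $y$ and $z$ each take about $Q$ values, then the integer
  takes about $Q^2$ values in a range of length about $Q^3$. This is the source
  of the exponents $1/2$ and $1/3$ (Section~\ref{sec:filters}).
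\item[Tasks] We turn the filters into a task system without release jitter, and
  we count the iterations of RTA and QPA on it (Section~\ref{sec:hard}).
\end{description}

\subsection{Practical concerns: the algorithms covered}

We count only branchings and cuts. The time spent on choosing them and on
solving linear programs is free. Hence the bound holds for every branching rule
and every strategy for selecting cuts. It covers Chv\'atal--Gomory cuts, split
cuts, and all facets of the integer hull of any $(\log N)^c$ constraints, applied
in any order and to any rank. It is not affected by a unimodular change of
variables, so it also covers reformulation by lattice basis reduction.

\subsection{Practical concerns: the limits of the result}

Some restriction on cuts is unavoidable, because $0 \ge 1$ is a valid cut for
every infeasible IP\@. Our class does not include algorithms that introduce new
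variables or learn disjunctive constraints. The result is asymptotic and
concerns the worst case, and one ingredient of the hard systems is chosen at
random. Finally, we do not prove that fixed-point iteration is exactly optimal:
that would require the exponent $1$ in place of $1/3$ and $1/2$.

\section{System Models}\label{sec:models}

We use the notation of \citet{Singh22}. A system $[n] = \{1,\dotsc,n\}$ consists
of independent preemptible sporadic tasks on one processor. Task $j$ has a wcet
(worst-case execution time) $C_j$, a period $T_j$, and a relative deadline $D_j
\le T_j$, all positive integers. Its deadline is \emph{implicit} if $D_j = T_j$.
There is no release jitter. We write $U_j = C_j/T_j$ and $U = \sum_j U_j$, and we
assume that $U < 1$.

\subsection{The kernel}

Given integers $\alpha_1,\dotsc,\alpha_n,\beta,a,b$, let
\[
  \phi(t) = \sum_{j \in [n]} \ceil*{\frac{t+\alpha_j}{T_j}} C_j + \beta.
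\]
\emph{The kernel} asks for the least integer $t \in [a,b]$ with $\phi(t) \le t$.
Both schedulability problems are special cases~\citep{Singh22}.
\begin{itemize}
\item For FP, list the tasks by decreasing priority and take
  $(\alpha,\beta,a,b) = (0,0,1,D_n)$. If $[n-1]$ is schedulable, then $[n]$ is
  schedulable if and only if the kernel is feasible.
\item For EDF, take $(\alpha,\beta,a,b) = (D-T,\,1,\,-L+1,\,-D_{\min})$, where
  \[
    L = \ceil*{\frac{\sum_j (T_j-D_j)U_j}{1-U}}.
  \]
  The system is schedulable if and only if the kernel is infeasible. Here $t$ is
  the negative of an interval length.
\end{itemize}
Fixed-point iteration starts at $t = a$ and replaces $t$ by $\phi(t)$ until
$\phi(t) \le t$ or $t > b$. It is RTA in the first case and QPA in the second. We
denote its number of iterations by $I$.

\subsection{The integer program}

The standard IP for the kernel minimizes $t$ over $(t,x) \in \Z \times \Z^n$
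subject to
\begin{equation}\label{ip}
  a \le t \le b, \qquad t - \sum_{j \in [n]} C_jx_j \ge \beta, \qquad
  T_jx_j - t \ge \alpha_j \quad (j \in [n]).
\end{equation}
Its two special cases are called IP-FP and IP-EDF\@. In all our instances the IP
is infeasible, so the objective plays no role.

\section{Background}\label{sec:back}

\subsection{Branch-and-cut algorithms}

Consider a system of linear inequalities in $v \in \Z^d$ with no solution. A
branch-and-cut algorithm grows a tree. Each node has a list of inequalities, and
the list of the root is initially the given system. An \emph{aggregated row} at a
node is a nonnegative linear combination of the inequalities in its list. There
are two kinds of \emph{step}.
\begin{enumerate}
\item A \emph{branching} chooses $g \in \Z^d$ and $g_0 \in \Z$ and creates two
  children. They inherit the list, and receive $g \cdot v \le g_0$ and $g \cdot
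  v \ge g_0+1$ respectively.
\item An \emph{$r$-row cut} chooses $r$ aggregated rows and appends a rational
  inequality that holds at every integer point satisfying those rows.
\end{enumerate}
The algorithm stops when the list at every leaf has no real solution.

A Chv\'atal--Gomory cut is a $1$-row cut. A split cut is a $2$-row cut: by linear
programming duality, on each side of the split it follows from the inequality of
that side and one aggregated row. An iteration of RTA or QPA at the point
$\underline{t}$ amounts to the $n$ Chv\'atal--Gomory cuts $x_j \ge
\ceil{(\underline{t}+\alpha_j)/T_j}$. Hence an infeasible
program~\eqref{ip} can always be solved in $nI$ steps.

\subsection{Refutations}

It is convenient to replace cuts by branchings, as in the Stabbing Planes system
of \citet{Beame18}. An \emph{$r$-refutation} is a tree built by branchings
alone, in which every leaf has at most $r$ aggregated rows with no common integer
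solution.

\begin{lem}\label{lem:sim}
  If a branch-and-cut algorithm with $r$-row cuts stops after $S$ steps, then
  the system has an $(r+1)$-refutation with at most $S+1$ leaves.
\end{lem}
\begin{proof}
  Scale each cut to the form $g \cdot v \ge g_0+1$ with integer data, and branch
  on $(g,g_0)$ instead. The child with $g \cdot v \le g_0$ is a leaf, since this
  inequality and the $r$ rows behind the cut have no common integer solution.
  The algorithm continues at the other child. At a leaf of the original tree,
  Farkas' lemma gives one aggregated row with no solution.
\end{proof}

\section{A lower bound for refutations}\label{sec:trees}

Let $Y$ and $Z$ be finite nonempty sets, and let $M = \min\{|Y|,|Z|\}$. A function
on $Y \times Z$ is \emph{separable} if it has the form $f(y) + g(z)$. Suppose that
each element $u$ of $Y$ or $Z$ \emph{carries} a finite set $E(u)$ of
\emph{labels}. Fix integers $r \ge 2$ and $w \ge 1$, and reals $\lambda \ge 1$ and
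\begin{equation}\label{eq:kappa}
  \kappa \ge 2rw(1 + \log_2 M).
\end{equation}
We assume that the following hold for both $X = Y$ and $X = Z$.
\begin{enumerate}[label=(L\arabic*)]
\item No label is carried by more than $|X|/\kappa$ elements of $X$.
\item No $w$ distinct labels are carried together by more than $\lambda$ elements
  of $X$.
\end{enumerate}
We also fix a system of inequalities in $d \ge 1$ variables and a separable map $v
\colon Y \times Z \to \Z^d$ with the following property.
\begin{enumerate}[label=(L\arabic*), start=3]
\item For each inequality of the system there is a label $e$ such that $v(y,z)$
  violates the inequality only if $e \in E(y) \cap E(z)$.
\end{enumerate}
We will show that every $r$-refutation of the system is large.\footnote{The
  argument belongs to the bottleneck-counting tradition of \citet{HC99}.
  Lemma~\ref{lem:dich} is a form of the triangle lemma of \citet{GGKS20}, and its
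  use of the smallest element of a spread family also appears in
  \citet{Sheshadri26}. \citet{GP24} treat the smaller and the larger subtree of
  a node differently, as we do. The point of Theorem~\ref{thm:trees} is that
  passing to the smaller subtree costs a factor close to one.} Put
\[
  \Delta = \lambda\kappa^w, \qquad \zeta = rw/\kappa.
\]

\subsection{Clusters and blocks}

Let $X$ be a subset of $Y$ or of $Z$. For a set $K$ of labels, let $X_K$ consist of
the elements of $X$ that carry all labels in $K$. The \emph{weight} of $X$ is
\[
  \Phi(X) = \max_{|K| \le w} \kappa^{|K|}\,|X_K|.
\]
The weight is monotone and subadditive. To \emph{trim} a rectangle $Y' \times Z'$
\emph{by $\mu$} is to remove a set of weight at most $\mu$ from each of $Y'$ and
$Z'$. The amounts of successive trims add up.

A nonempty $X$ is a \emph{cluster} with \emph{core} $K$ if $|K| < w$, $X_K = X$, and
no label outside $K$ is carried by more than $|X|/\kappa$ elements of $X$. Its
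\emph{mass} is $\kappa^{|K|}|X|$. A \emph{block} is a rectangle whose two sides are
clusters with disjoint cores. Its mass is the smaller of their masses. By (L1),
$Y \times Z$ is a block of mass $M$, with empty cores.

\begin{lem}\label{lem:cluster}
  If $\Phi(X) > \Delta$, then $X$ contains a cluster of mass $\Phi(X)$.
\end{lem}
\begin{proof}
  Let $K$ attain the maximum in $\Phi(X)$. By (L2), $|K| < w$. For a label $e \notin
  K$, maximality gives $|X_{K \cup \{e\}}| \le |X_K|/\kappa$. So $X_K$ is a cluster
  with core $K$.
\end{proof}

A set $V \subseteq Y \times Z$ is \emph{$\omega$-narrow} if every $y$ has a set $F_y
\subseteq E(y)$ of at most $\omega$ labels such that $F_y \cap E(z) \ne \emptyset$
whenever $(y,z) \in V$. Subsets of an $\omega$-narrow set are $\omega$-narrow. The
union of an $\omega$-narrow set and an $\omega'$-narrow set is
$(\omega+\omega')$-narrow. An inequality is \emph{$\omega$-narrow on a rectangle}
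if the pairs $(y,z)$ in the rectangle for which $v(y,z)$ violates it form an
$\omega$-narrow set. By (L3), the inequalities of the system are $1$-narrow on $Y
\times Z$.

\begin{lem}\label{lem:block}
  Let $\mu \ge 0$. If a block of mass greater than $\mu/(1-\zeta)$ is trimmed by
  $\mu$, then the remaining rectangle is not $rw$-narrow. In particular, no block
  is $rw$-narrow.
\end{lem}
\begin{proof}
  Let the block be $Y' \times Z'$, with cores $K$ and $K'$. The trim removes at most
  $\mu\kappa^{-|K|} < (1-\zeta)|Y'|$ elements of $Y'$. So more than $\zeta|Y'|$
  elements remain, and likewise for $Z'$.

  The labels of $K'$ lie outside $K$. Hence at most $w|Y'|/\kappa \le \zeta|Y'|$
  elements of $Y'$ carry one of them, and some remaining $y$ carries none. Let $F
  \subseteq E(y)$ have at most $rw$ labels. Since $F$ is disjoint from $K'$, at most
  $\zeta|Z'|$ elements of $Z'$ carry a label of $F$. So some remaining $z$ carries
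  none.
\end{proof}

\begin{lem}\label{lem:dich}
  Let $\mu \ge \Delta$. For any linear inequality and any rectangle $Y' \times Z'$,
  at least one of the following statements is true:
  \begin{enumerate}
  \item The rectangle contains a block of mass greater than $\mu$, all of whose
    pairs violate the inequality.
  \item The rectangle can be trimmed by $\mu$ so that the inequality is
    $w$-narrow on what remains.
  \end{enumerate}
\end{lem}
\begin{proof}
  Since $v$ is separable, there are real functions $f$ and $g$ such that $(y,z)$
  violates the inequality if and only if $f(y) + g(z) > 0$. Call $y \in Y'$
  \emph{good} if some cluster $Y^y \subseteq Y'$ of mass greater than $\mu$ contains
  $y$ and has $f \ge f(y)$ throughout. Fix one such cluster for each good $y$, and
  let $K^y \subseteq E(y)$ be its core.

  The elements of $Y'$ that are not good form a set of weight at most $\mu$.
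  Otherwise, by Lemma~\ref{lem:cluster}, this set would contain a cluster of mass
  greater than $\mu$, and an element of that cluster with the smallest value of
  $f$ would be good. Define good elements $z \in Z'$, clusters $Z^z$, and cores $K^z$
  in the same way, using $g$.

  Let $(y,z)$ be a violating pair of good elements. Then every pair in $Y^y \times
  Z^z$ is violating. If $K^y \cap K^z = \emptyset$ for some such pair, the first
  statement holds. Otherwise $K^y$ meets $E(z)$ for every such pair. The second
  statement then holds, with $F_y = K^y$, after removing the elements that are not
  good.
\end{proof}

\subsection{The size of a refutation}

\begin{thm}\label{thm:trees}
  Under \eqref{eq:kappa} and \textup{(L1)--(L3)}, every $r$-refutation of the
  system has at least $M/(2rd\lambda\kappa^w)$ leaves.
\end{thm}
\begin{proof}
  Let $\Psi(S) = rd\Delta\, S\,(1-\zeta)^{-\log_2 S}$. We prove the following claim
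  by induction on $S$.
  \begin{quote}
    Suppose that a node has $S$ leaves in its subtree, and that all its
    inequalities are $w$-narrow on a rectangle. Then the rectangle can be trimmed
    by $\Psi(S)$ so that the set of all remaining pairs is $rw$-narrow.
  \end{quote}

  Consider a leaf. By Carath\'eodory's theorem for cones, each of its at most $r$
  rows is a sum of nonnegative multiples of at most $d+1$ of its inequalities. We
  form these sums one term at a time. A point that violates a sum of two
  inequalities violates one of them, so the sum of two $w$-narrow inequalities is
  $2w$-narrow. Since $r \ge 2$, Lemma~\ref{lem:block} shows that its violating pairs
  contain no block. By Lemma~\ref{lem:dich}, a trim by $\Delta$ makes the sum
  $w$-narrow. After at most $rd$ such trims, all the rows are $w$-narrow. Every
  integer point violates one of them, so the remaining rectangle is $rw$-narrow.

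  Now consider an internal node whose children have $S' \le S''$ leaves, with $S =
  S' + S''$. Call them the light child and the heavy child. Apply
  Lemma~\ref{lem:dich} to the new inequality of the heavy child, with $\mu =
  \Psi(S')/(1-\zeta)$.

  Suppose that the first statement of that lemma holds. The points $v(y,z)$ are
  integral, so every pair in the block satisfies the new inequality of the light
  child. Hence all inequalities of the light child are $w$-narrow on the block. By
  induction, a trim by $\Psi(S')$ makes the block $rw$-narrow. This contradicts
  Lemma~\ref{lem:block}.

  So the second statement holds. After a trim by $\mu$, all inequalities of the
  heavy child are $w$-narrow, and we apply the induction hypothesis to that child.
  Since $\log_2 S' \le \log_2 S - 1$, the total amount trimmed is
  \[
    \frac{\Psi(S')}{1-\zeta} + \Psi(S'') \le rd\Delta\,(S'+S'')(1-\zeta)^{-\log_2 S}
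    = \Psi(S).
  \]
  This proves the claim.

  Apply the claim to the root and the block $Y \times Z$. Lemma~\ref{lem:block}
  gives $M \le \Psi(S)/(1-\zeta)$. We may assume that $S \le M$. Then
  \eqref{eq:kappa} gives
  \[
    (1-\zeta)^{1+\log_2 S} \ge 1 - \zeta(1+\log_2 M) \ge 1/2,
  \]
  and so $M \le 2rd\Delta S$.
\end{proof}

\section{Filters}\label{sec:filters}

Fix a positive integer $c$ and an even integer $\ell \ge 16$. Let $m$ be a
sufficiently large integer. All asymptotic notation refers to $m \to \infty$. Put
\begin{gather*}
  \kappa = m^{c+4}, \qquad q = \kappa^\ell, \qquad H = q^\ell, \qquad
  Q = H^{\ell m}, \qquad B = q^2H^2,\\
  w = 12\ell^2m, \qquad k = \ceil{3\ell\ln q}, \qquad
  \lambda = 2^{m+1}Q^{1/\ell}, \qquad \rho = 1/(4B^\ell).
\end{gather*}
Thus $q$, $H$, $B$, and $1/\rho$ are polynomial in $m$, while $\log Q = \Theta(m\log
m)$.

\subsection{The labels}

The vectors in $\{0,\dotsc,H-1\}^\ell$ have at most $\ell H^2$ different Euclidean
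norms. Hence some set $\Sigma$ of at least $H^{\ell-2}/\ell$ of them have the same
norm.\footnote{Digit vectors on a sphere come from the construction of
  progression-free sets by \citet{Behrend46}.} Let $Y = \Sigma^m$. Let $Z$ be the
set of nonnegative integers with $\ell m/2$ digits in base $B$, each digit less than
$H^2$. Then
\begin{equation}\label{eq:sizes}
  Q^{1-2/\ell-o(1)} \le |Y| \le Q = |Z|, \qquad \max Z < B^{\ell m/2} \le Q^2.
\end{equation}
A label is a pair $(p,\chi)$, where $p$ is a prime in $(q,2q]$ and $\chi$ is a residue
modulo $p$. There are at most $2q^2$ labels. An integer $z$ carries the labels $(p, z
\bmod p)$.

\begin{lem}\label{lem:labels}
  For each label $e$ one can choose a nonempty set $S_e \subseteq [m]$ of size at
  most $k$, and a set of patterns $P_e \subseteq \Sigma^{S_e}$, so that the following
  is true. If $y \in Y$ carries $e$ exactly when its restriction to $S_e$ lies in
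  $P_e$, then \textup{(L1)} and \textup{(L2)} hold for $Y$ and $Z$. Moreover, $E(y)
  \cap E(z) \ne \emptyset$ for every $y \in Y$ and every integer $z \in [0,Q^2)$.
\end{lem}

A random choice works. The calculation is in Appendix~\ref{sec:app}.

\subsection{Encoding a pair in one integer}

We use integers with $h = 3\ell m/2 + 1$ digits in base $B$. For $0 \le i < h$, let
\[
  A_i =
  \begin{cases}
    H+1 & \text{if } i < \ell m,\\
    2 & \text{if } i = \ell m,\\
    H^2+1 & \text{if } i > \ell m,
  \end{cases}
  \qquad\text{and let}\qquad
  \K = \Bigl\{\sum_{i<h} d_iB^i \Bigm| d_i \in \{0,\dotsc,A_i\}\Bigr\}.
\]
Then
\begin{equation}\label{eq:K}
  |\K| = Q^{2+o(1)}, \qquad \sum_{i<h} A_i/B = o(1).
\end{equation}
We divide the lowest $\ell m$ digits into $m$ consecutive \emph{words} of $\ell$
digits. Writing $y \in Y$ as a string $y_0,\dotsc,y_{\ell m-1}$, define
\[
  \tau(y,z) = \sum_{i<\ell m} y_iB^i + B^{\ell m+1}z.
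\]
Digit $i$ of $\tau(y,z)$ is at most $A_i-2$, and it depends on at most one of $y$ and
$z$.

Let $\|\cdot\|$ denote the distance to the nearest integer. A \emph{filter} is a
triple of reals $(\theta,\psi,\delta)$ with $0 \le \theta < 1$ and $\rho \le \delta \le
1/4$. It \emph{catches} an integer $\tau$ if $\|\theta\tau-\psi\| \le \delta-\rho$.

\begin{lem}\label{lem:filters}
  There are $G \le \exp(\bigO(\log^2 m))$ filters with the following properties:
  \begin{enumerate}
  \item Every $\tau \in \K$ is caught by one of them.
  \item For each of them there are a label $e$ and a separable function $\xi \colon
    Y \times Z \to \Z$ such that
    \[
      \delta+\rho \le \theta\tau(y,z) - \psi - \xi(y,z) \le 1-\delta-\rho
    \]
    unless $e \in E(y) \cap E(z)$.
  \end{enumerate}
\end{lem}
\begin{proof}
  We use two kinds of filter. For $\tau \in \K$ and $i \le \ell m$, note that
  \begin{equation}\label{eq:low}
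    \tau \bmod B^i < (H+2)B^{i-1}.
  \end{equation}

  \emph{Word filters.} For each $u \in [m]$ and each $\sigma \in \{0,\dotsc,H+1\}^\ell
  \setminus \Sigma$, take
  \[
    \theta = B^{-u\ell}, \qquad \psi = B^{-\ell}\sum_{i<\ell}\sigma_iB^i, \qquad
    \delta = 2\rho.
  \]
  Let $\tau \in \K$. By \eqref{eq:low}, the fractional part of $\theta\tau$ is
  $B^{-\ell}$ times the value of word $u$, plus a number in $[0,\rho]$. If the word is
  $\sigma$, then $\|\theta\tau-\psi\| \le \rho$ and the filter catches $\tau$. Otherwise
  $\|\theta\tau-\psi\| \ge 3\rho$. So the second property holds, with any label, for
  $\xi = \floor{\theta\tau(y,z)-\psi}$. This function is separable because $\theta
  B^{\ell m+1}z$ is an integer.

  \emph{Label filters.} Let $e = (p,\chi)$ be a label and let $\sigma \in P_e$. Let
  $\Pi$ be the set of at most $k\ell$ digit positions in the words of $S_e$, and index
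  the entries of $\sigma$ by $\Pi$. Take
  \[
    \theta = \frac{1}{pB^{\ell m+1}} + \sum_{i \in \Pi}\frac{\sigma_i}{B^{i+1}}, \qquad
    \psi = \frac{\chi}{p} + \sum_{i \in \Pi}\frac{\sigma_i^2}{B}, \qquad
    \delta = \frac{1}{2B}.
  \]
  Suppose that the lowest $\ell m$ digits of $\tau \in \K$ form an element $y$ of $Y$,
  and let $z = \floor{\tau/B^{\ell m+1}}$. Let $\omega \in [p]$ be congruent to $z-\chi$
  modulo $p$. Then
  \begin{equation}\label{eq:cong}
    \theta\tau - \psi \equiv \frac{\omega}{p} - \frac{g}{B} + \vartheta \pmod 1,
  \end{equation}
  where
  \[
    g = \sum_{i \in \Pi}\sigma_i(\sigma_i-y_i), \qquad
    \vartheta = \frac{\tau \bmod B^{\ell m+1}}{pB^{\ell m+1}}
    + \sum_{i \in \Pi}\sigma_i\,\frac{\tau \bmod B^i}{B^{i+1}}.
  \]
  Digit $\ell m$ is at most $2$, so \eqref{eq:low} gives
  \[
    0 \le \vartheta \le \frac{3}{qB} + \frac{k\ell H(H+2)}{B^2} \le \frac{1}{5B}.
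  \]
  All vectors in $\Sigma$ have the same norm, so $g = \frac12\sum_{i \in
    \Pi}(\sigma_i-y_i)^2$. Thus $g$ is a nonnegative integer, and it is zero exactly
  when $y$ agrees with $\sigma$ on $\Pi$. Also $g/B \le k\ell/q^2 \le 1/(4q)$.

  If $\omega = p$ and $g = 0$, then $e \in E(y) \cap E(z)$, and the filter catches $\tau$
  because $\vartheta \le \delta-\rho$. In every other case, the right side of
  \eqref{eq:cong} lies in
  \[
    \Bigl[\frac{1}{4q},\ 1-\frac{4}{5B}\Bigr] \subseteq [\delta+\rho,\ 1-\delta-\rho].
  \]
  For $\tau = \tau(y,z)$, let $\xi$ be the left side of \eqref{eq:cong} minus the
  right side. This is an integer. It is separable because $\omega$ depends only on
  $z$, while $g$ and $\vartheta$ depend only on $y$. So the second property holds.

  For the first property, let $\tau \in \K$. If some word of $\tau$ is not in $\Sigma$,
  a word filter catches $\tau$. Otherwise $\tau$ defines $y \in Y$ and $z < Q^2$ as
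  above. They share a label $e$ by Lemma~\ref{lem:labels}. The label filter for $e$
  and the restriction of $y$ to $S_e$ then catches $\tau$.

  Finally, $G \le m(H+2)^\ell + 2q^2H^{\ell k} = \exp(\bigO(\log^2 m))$.
\end{proof}

\section{Hard instances of the kernel}\label{sec:hard}

Fix $\eps \in (0,1/3)$. We build the FP system and the EDF system together. Put
\[
  W = B^h, \qquad \gamma = \frac{\rho}{16G}, \qquad \eta = \frac{\gamma}{8B}, \qquad
  R = \frac{2W}{\eta}, \qquad \Gamma = 18R^2.
\]
The numbers $1/\gamma$, $R$, $\Gamma$, and $\gamma\Gamma$ are integers, and $R/W =
Q^{o(1)}$. Let $t_0 = \Gamma R$ for FP and $t_0 = -\Gamma R$ for EDF\@. We measure time
from $t_0$ in units of $\Gamma$, and always write
\[
  t = t_0 + \Gamma s.
\]

\subsection{The tasks}

The tasks have no jitter, but a slight change of period gives a task any desired
offset near $t_0$.

\begin{lem}\label{lem:offset}
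  For every \emph{frequency} $\nu \in [1/W,2]$ and every real \emph{offset} $o$, there
  are integers $T$ and $x^0$ such that $2\Gamma/(3\nu) \le T \le \ceil{2\Gamma/\nu}$ and
  \[
    \bigl|\, t/T - x^0 - (\nu s - o) \,\bigr| \le \eta \qquad \text{whenever } |s| \le W.
  \]
\end{lem}
\begin{proof}
  Let $x^0$ be an integer nearest to $\nu t_0/\Gamma + o$, and let $\tilde\nu =
  \Gamma(x^0-o)/t_0$. Then $|\tilde\nu-\nu| \le 1/R \le \nu/2$, and $\tilde\nu t/\Gamma =
  x^0 - o + \tilde\nu s$. Take $T = \ceil{\Gamma/\tilde\nu}$, which has the stated bounds.
  For $|s| \le W$,
  \[
    |t/T - \tilde\nu t/\Gamma| \le |t|\,(\tilde\nu/\Gamma)^2 \le 18R/\Gamma = 1/R.
  \]
  The total error is at most $(W+1)/R \le \eta$.
\end{proof}

Each task $j < n$ is specified by a frequency $\nu_j$, an offset $o_j$, and a wcet.
Lemma~\ref{lem:offset} supplies $T_j$ and $x^0_j$, and we set $D_j = T_j$. These tasks
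are of two kinds.

\emph{Filter tasks.} Each filter $(\theta,\psi,\delta)$ of Lemma~\ref{lem:filters}
gives two tasks with wcet $\gamma\Gamma$. Their frequencies and offsets are
\[
  (1+\theta,\ \psi+1-\delta) \qquad\text{and}\qquad (2-\theta,\ -\psi-\delta).
\]

\emph{Ladder tasks.} These tasks keep the processor busy near $t_0$ while using
little utilization.\footnote{Encoding Diophantine approximation in task periods is
  due to \citet{ER08, ER10}. Tasks at geometrically increasing scales, which raise
  the demand locally at a small cost in utilization, are due to \citet{EY15,
    EY17}.} Let
\[
  \Lambda_0 = (1-3\gamma G)\Gamma, \qquad \Lambda_{i+1} = (B-A_i)\Lambda_i \quad (0 \le i < h).
\]
These are integers, and $\Gamma B^i/2 \le \Lambda_i \le \Gamma B^i$ by \eqref{eq:K}. Define
the intervals
\[
  [\mu_0^-,\mu_0^+] = [0,\gamma/4], \qquad
  [\mu_i^-,\mu_i^+] = [(A_{i-1}-1)B^{i-1},\ A_{i-1}B^{i-1}] \quad (1 \le i \le h),
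\]
and let $\mu_i$ be their midpoints. For $0 \le i < h$ and $0 \le f < A_i$, task $(i,f)$
has wcet $\Lambda_i$, frequency $B^{-i-1}$, and offset $(fB^i+\mu_i)/B^{i+1}$. Interval
$i$ has length at least $2\eta B^{i+1}$. So for this task $j$ and $|s| \le W$,
\begin{equation}\label{eq:ladder}
  \frac{s-\mu_i^+-fB^i}{B^{i+1}} \le \frac{t}{T_j} - x^0_j \le
  \frac{s-\mu_i^--fB^i}{B^{i+1}}.
\end{equation}

The periods of all these tasks lie in $[\Gamma/3,\, 2\Gamma W]$, and the smallest is at
most $2\Gamma$. By Lemma~\ref{lem:offset} and \eqref{eq:K}, their total utilization is
\[
  U' \le \frac32\Bigl(3\gamma G + \sum_{i<h} A_i/B\Bigr) = o(1).
\]
Let $\Xi = \sum_{j<n} C_j(x^0_j - t_0/T_j)$. For a ladder task, the factor $x^0_j -
t_0/T_j$ lies in $[0,1]$ by \eqref{eq:ladder}. For the two tasks of a filter, the two
factors add up to within $2\eta$ of $1-2\delta$, so their sum also lies in $[0,1]$.
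Hence
\begin{equation}\label{eq:Xi}
  0 \le \Xi \le \sum_{j<n} C_j \le 2U'\Gamma W.
\end{equation}
Put
\[
  \beta' = t_0 - \sum_{j<n} C_jx^0_j = (1-U')t_0 - \Xi, \qquad s^* = \mu_h^+ \le W.
\]

\emph{The last task.} Task $n$ has
\[
  D_n = |t_0 + \Gamma s^*|, \qquad T_n = \ceil{8\Gamma R/\eps}, \qquad
  C_n = \begin{cases} \beta' & \text{for FP},\\ 1-\beta' & \text{for EDF}. \end{cases}
\]
By \eqref{eq:Xi}, $0 < C_n \le \Gamma R+1$ in both cases, and so $U \le \eps$. Task $n$ has
the largest deadline and the largest period. For FP we use rate-monotonic
priorities. For EDF we have $C_n > (1-U')\Gamma R$ and $D_n \le \Gamma R$, which give
$(T_n-D_n)U_n > (1-U)\Gamma R$. Since also $(T_n-D_n)U_n \le C_n$ and $U < 1/3$,
\begin{equation}\label{eq:L}
  \Gamma R < L \le 2\Gamma R \le T_n.
\end{equation}

Let $t \ge a$ and $s \le s^*$. Then $\ceil{(t+\alpha_n)/T_n}$ equals $1$ for FP and $-1$ for
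EDF\@. In both cases, task $n$ and $\beta$ together contribute $\beta'$ to $\phi(t)$.
Therefore
\begin{equation}\label{eq:excess}
  \phi(t) - t = \sum_{j<n} C_j\hat x_j - \Gamma s, \qquad\text{where }
  \hat x_j = \ceil{t/T_j} - x^0_j.
\end{equation}
For FP this covers the whole interval $[a,b]$. For EDF the rest of the interval has
$-D_n < t < 0$. There, task $n$ contributes nothing, and
\begin{equation}\label{eq:right}
  \phi(t) \ge U't + 1 > t/2 > t.
\end{equation}

\subsection{Infeasibility}

For $-W \le s \le s^*$, define
\[
  u_i = \ceil*{\frac{s-\mu_i^+}{B^i}} \quad (0 \le i \le h), \qquad
  d_i = u_i - Bu_{i+1} \quad (0 \le i < h), \qquad d_h = u_h.
\]
Then $u_0 = \sum_{i \le h} d_iB^i$ and $-2 \le d_h \le 0$. For $i < h$, the definition of
$u_{i+1}$ gives
\[
  B(u_{i+1}-1) + A_i < s/B^i \le Bu_{i+1} + A_i.
\]
Since $0 \le \mu_i^+ \le B^i$, we have $s/B^i - 1 \le u_i \le \ceil{s/B^i}$. It follows that
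\begin{equation}\label{eq:digits}
  A_i - B \le d_i \le A_i \qquad (0 \le i < h).
\end{equation}
In particular, $u_0 \in \K$ if no $d_i$ is negative.

\begin{lem}\label{lem:infeasible}
  Let $t \ge a$ and $s \le s^*$. The following statements are true:
  \begin{enumerate}
  \item If $s < -W$, then $\phi(t) - t \ge \Gamma W/2$.
  \item If $s \ge -W$ and $d_i < 0$, then $\phi(t) - t \ge \Gamma B^i/4$.
  \item If $s \ge -W$ and no $d_i$ is negative, then $\phi(t) > t$.
  \end{enumerate}
  Together with \eqref{eq:right}, they show that the kernel is infeasible.
\end{lem}
\begin{proof}
  Dropping the ceilings in \eqref{eq:excess} gives $\phi(t) - t \ge -(1-U')\Gamma s -
  \Xi$. With \eqref{eq:Xi}, this proves the first statement.

  Now let $s \ge -W$, and write $\tau = u_0$. Then $\tau - s \ge -\gamma/4$. By
  \eqref{eq:ladder} and \eqref{eq:digits}, ladder task $j = (i,f)$ has
  \[
    \hat x_j \ge \ceil*{\frac{u_i-f}{B}} = u_{i+1} + [d_i > f],
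  \]
  where the bracket is $1$ if its condition holds and $0$ otherwise. The right sides
  sum over $f$ to $A_iu_{i+1} + \max\{d_i,0\}$. We have the identity
  \begin{equation}\label{eq:tele}
    \Lambda_i(A_iu_{i+1} + d_i) = \Lambda_iu_i - \Lambda_{i+1}u_{i+1}.
  \end{equation}
  Summing over $i < h$, the ladder tasks contribute at least $\Lambda_0\tau + \Omega$ to
  \eqref{eq:excess}, where
  \[
    \Omega = \sum_{i \le h}\Lambda_i\max\{-d_i,0\}.
  \]
  Write $\hat x^+$ and $\hat x^-$ for the values $\hat x_j$ of the first and second task
  of a filter. By Lemma~\ref{lem:offset},
  \[
    \hat x^+ + \hat x^- \ge 3s - 1 + 2\delta - 2\eta \ge 3s-1.
  \]
  Since $\Lambda_0 + 3\gamma G\Gamma = \Gamma$, we obtain
  \begin{equation}\label{eq:coarse}
    \phi(t) - t \ge \Lambda_0(\tau-s) - \gamma G\Gamma + \Omega.
  \end{equation}
  If $d_i < 0$, the right side is at least $\Lambda_i - 2\gamma G\Gamma \ge \Gamma B^i/4$. This
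  proves the second statement.

  For the third statement, $\tau \in \K$. If $\tau - s > 2\gamma G$, the right side of
  \eqref{eq:coarse} is positive. So assume that $|\tau-s| \le 2\gamma G = \rho/8$. The
  frequencies are at most $2$, and $\rho/4 + \eta < \rho$. Hence every filter satisfies
  \[
    \hat x^+ > (1+\theta)\tau - \psi - 1 + \delta - \rho, \qquad
    \hat x^- > (2-\theta)\tau + \psi + \delta - \rho.
  \]
  Adding these and using integrality gives $\hat x^+ + \hat x^- \ge 3\tau$. If equality
  holds, the two inequalities say that
  \[
    \delta - \rho < \theta\tau - \psi - (\hat x^+ - \tau) < 1 - \delta + \rho,
  \]
  so the filter does not catch $\tau$. By Lemma~\ref{lem:filters}, some filter does
  catch $\tau$. Therefore
  \[
    \phi(t) - t \ge \Lambda_0\tau + \gamma\Gamma(3G\tau+1) - \Gamma s
    = \Gamma(\tau - s + \gamma) > 0. \qedhere
  \]
\end{proof}

\subsection{The number of iterations}

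\begin{lem}\label{lem:iter}
  On both systems, $I \le Q^{2+o(1)}$.
\end{lem}
\begin{proof}
  The iterates increase strictly, and they all have $s \ge -R$ (for EDF, by
  \eqref{eq:L}). By Lemma~\ref{lem:infeasible}, $\bigO(R/W)$ of them have $s < -W$. By
  \eqref{eq:right}, $\bigO(\log D_n)$ of them have $s > s^*$.

  Among the other iterates, first consider those for which $i$ is the largest index
  with $d_i < 0$. The number $u_i$ is determined by $d_i,\dotsc,d_h$, so by
  \eqref{eq:digits} it has at most $B|\K|$ possible values. Each value confines $s$ to
  a half-open interval of length $B^i$. An iteration from such a point advances $s$
  by at least $B^i/4$. So there are at most $4B|\K|$ such iterates for each $i$.

  The remaining iterates have $u_0 \in \K$. Each value of $u_0$ confines $t$ to an
  interval of length $\Gamma$, on which $\phi$ takes $\bigO(n)$ values. Distinct iterates
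  have distinct values of $\phi$, so there are $\bigO(n|\K|)$ of these iterates.

  Since $n = 2G + \sum_{i<h} A_i + 1 = Q^{o(1)}$, the lemma follows from \eqref{eq:K}.
\end{proof}

\subsection{A separable family of integer points}

\begin{lem}\label{lem:points}
  For both systems there is a separable map $v \colon Y \times Z \to \Z^{n+1}$ for which
  program~\eqref{ip} satisfies \textup{(L3)}.
\end{lem}
\begin{proof}
  Let $\tau = \tau(y,z)$. In this proof, $d_i$ is digit $i$ of $\tau$ and $u_i =
  \floor{\tau/B^i}$. As before $d_i = u_i - Bu_{i+1}$, and now $u_h = 0$. Define $v(y,z) =
  (t,x)$ by
  \begin{itemize}
  \item $t = t_0 + \Gamma\tau$;
  \item $x_j = x^0_j + u_{i+1} + [d_i > f]$ for ladder task $j = (i,f)$;
  \item $x_j = x^0_j + \tau + \xi(y,z)$ for the first task of a filter, and $x_j = x^0_j +
    2\tau - \xi(y,z)$ for the second, with $\xi$ as in Lemma~\ref{lem:filters};
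  \item $x_n = 1$ for FP, and $x_n = -1$ for EDF\@.
  \end{itemize}
  Each digit depends on at most one of $y$ and $z$, and each $u_i$ is linear in the
  digits. So $v$ is separable. We check the constraints of \eqref{ip}.

  We have $0 \le \tau \le s^*$. With \eqref{eq:L}, this gives $a \le t \le b$ and the
  constraint of task $n$.

  By \eqref{eq:tele}, the ladder tasks have $\sum C_j(x_j-x^0_j) = \Lambda_0\tau$. For the
  filter tasks this sum is $3\gamma G\Gamma\tau$. Hence
  \[
    \sum_{j \in [n]} C_jx_j + \beta = \sum_{j<n} C_jx^0_j + \Gamma\tau + \beta' = t,
  \]
  and the demand constraint holds with equality.

  Since $d_{i-1} \le A_{i-1}-2$ for $i \ge 1$, we have $\tau - u_iB^i \le \mu_i^-$ for all $i$.
  So ladder task $j = (i,f)$ has
  \[
    x_j - x^0_j \ge \frac{u_i-f}{B} \ge \frac{\tau - \mu_i^- - fB^i}{B^{i+1}}.
  \]
  Its constraint $T_jx_j \ge t$ follows from \eqref{eq:ladder}.

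  Finally, take a filter with label $e$, and let $\sigma = \theta\tau - \psi - \xi(y,z)$.
  The quantity $x_j - x^0_j - (\nu_j\tau - o_j)$ equals $1-\delta-\sigma$ for its first task
  and $\sigma-\delta$ for its second. Unless $e \in E(y) \cap E(z)$, both are at least $\rho
  \ge \eta$. Then both constraints hold by Lemma~\ref{lem:offset}.
\end{proof}

\subsection{Implications for FP and EDF schedulability}

\begin{thm}\label{thm:main}
  Let $\eps \in (0,1/3)$ and let $c$ be a positive integer. There are a sequence of FP
  systems and a sequence of EDF systems, with $N = D_{\max}/T_{\min} \to \infty$, that
  have the following properties.
  \begin{enumerate}
  \item There are at most $\exp(\bigO((\log\log N)^2))$ tasks, all task parameters are
    $\bigO(N^3)$, and the utilization is at most $\eps$. There is no jitter. One task
    has a constrained deadline, and all others have implicit deadlines.
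  \item The FP systems have rate-monotonic priorities, and the task of lowest
    priority is the only one that misses a deadline. The EDF systems are
    schedulable.
  \item Every branch-and-cut algorithm for program~\eqref{ip} that uses arbitrary
    branchings and $r$-row cuts with $r \le (\log N)^c$ takes at least
    \[
      \max\{N^{1/3-\eps},\ I^{1/2-\eps}\}
    \]
    steps, where $I$ is the number of iterations of RTA (for FP) or QPA (for EDF).
  \end{enumerate}
  The implied constants depend only on $\eps$ and $c$.
\end{thm}
\begin{proof}
  Take the systems constructed above, for all large $m$. We have $D_n = \Theta(\Gamma R)$
  and $T_{\min} = \Theta(\Gamma)$. Since $W = B\,(qH)^{3\ell m}$,
  \[
    N = \Theta(R) = Q^{3+3/\ell+o(1)}, \qquad \log N = \Theta(m\log m).
  \]
  The first property follows, because $n \le \exp(\bigO(\log^2 m))$ and $T_n =
  \bigO(R^3)$.

  An implicit-deadline system of utilization at most $\ln 2$ is schedulable under
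  rate-monotonic priorities~\citep{LL73}. Since $U' = o(1)$, this applies to the
  subsystem $[n-1]$. The second property now follows from
  Lemma~\ref{lem:infeasible}.

  Suppose that an algorithm stops after $S$ steps. By Lemma~\ref{lem:sim},
  program~\eqref{ip} has an $m^{c+1}$-refutation with at most $S+1$ leaves. With
  $m^{c+1}$ in the role of $r$, the right side of \eqref{eq:kappa} is $\bigO(m^{c+3}\log
  m)$, so \eqref{eq:kappa} holds. Conditions (L1)--(L3) hold by
  Lemmas~\ref{lem:labels} and~\ref{lem:points}. We have $\kappa^w = Q^{12/\ell}$ and
  $\lambda = Q^{1/\ell+o(1)}$. So Theorem~\ref{thm:trees} and \eqref{eq:sizes} give
  \[
    S + 1 \ge \frac{|Y|}{2m^{c+1}(n+1)\lambda\kappa^w} \ge Q^{1-15/\ell-o(1)}.
  \]
  By Lemma~\ref{lem:iter}, $I \le Q^{2+o(1)}$. The third property follows if $\ell$ is
  chosen large enough in terms of $\eps$.
\end{proof}

For FP, the value of $T_n$ matters only for the utilization; the rest of the proof
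uses just $T_n \ge D_n$. Setting $T_n = D_n$ therefore gives the same lower bound for
rate-monotonic systems in which \emph{all} deadlines are implicit, with utilization
below one instead of below $\eps$.

\section{Conclusion}\label{sec:conc}

On systems with $N^{o(1)}$ tasks and utilization bounded away from one, RTA and QPA
solve the standard integer programs with at most $N^{1+o(1)}$ elementary cuts. We
have shown that general branching and cuts from polylogarithmically many aggregated
rows cannot bring the worst case below $N^{1/3-\eps}$. On the same hard systems, they
cannot bring it below $I^{1/2-\eps}$ either.

The gap between these exponents and one remains open. It has two sources. First,
Theorem~\ref{thm:trees} can give at most $\min\{|Y|,|Z|\}$, although there are
$|Y||Z|$ pairs. Second, each digit of $y$ needs a base of about $H^2$ to hold one of $H$
values. Removing the second loss would raise the exponent of $N$ to $1/2$. Going
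further seems to require a lower bound that does not split the integer points into
just two parts.

\appendix

\section{Properties of the labels}\label{sec:app}

The random choice below is modeled on the random formulas of logarithmic width
studied by \citet{HP17} and \citet{FPPR17}.

\begin{proof}[Proof of Lemma~\ref{lem:labels}]
  First consider $Z$. The lowest digit of $z \in Z$ ranges over $H^2$ consecutive
  values. So a label $(p,\chi)$ is carried by a fraction at most $\ceil{H^2/p}/H^2 \le
  2/q \le 1/\kappa$ of $Z$, which is (L1). If $w$ distinct labels are carried by some $z$,
  then their primes are distinct. The product of these primes exceeds $q^w = Q^{12}$.
  By the Chinese remainder theorem and \eqref{eq:sizes}, no other element of $Z$
  carries them all. This gives (L2).

  Now make the following choices, independently for each label $e$. Let $S_e$ be the
  set of values of $k$ independent uniform samples from $[m]$. Put each element of
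  $\Sigma^{S_e}$ in $P_e$ independently with probability $\pi = q^{-5/6}$. We show that
  each of the three remaining properties fails with probability $o(1)$.

  \emph{Common labels.} By the prime number theorem, each $z$ carries at least $q/(2\ln
  q)$ labels. A given $y$ carries each of them independently with probability $\pi$.
  There are at most $Q^3$ pairs $(y,z)$ with $0 \le z < Q^2$. So the probability that some
  pair has no common label is at most
  \[
    Q^3\exp\bigl(-q^{1/6}/(2\ln q)\bigr).
  \]
  This is $o(1)$, because $\ln Q = \bigO(m\log m)$ and $q^{1/6} \ge m^{10}$.

  \emph{Property \textup{(L1)} for $Y$.} The fraction of $Y$ that carries $e$ is the
  density of $P_e$ in $\Sigma^{S_e}$. Given $S_e$, this density has mean $\pi \le
  1/(2\kappa)$ and variance at most $1/|\Sigma| \le q^{-4}$. By Chebyshev's inequality, it
  exceeds $1/\kappa$ with probability at most $4\kappa^2q^{-4}$. The sum over the at most
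  $2q^2$ labels is $o(1)$.

  \emph{Property \textup{(L2)} for $Y$.} Call two elements of $Y$ \emph{far} if they differ
  in at least $m/\ell$ words. Two far elements agree on $S_e$ with probability at most
  $(1-1/\ell)^k \le q^{-3}$. Hence three pairwise far elements all carry $e$ with
  probability at most $\pi^3 + 3q^{-3} \le 2q^{-5/2}$. They have $w$ labels in common with
  probability at most
  \[
    \bigl(2q^2 \cdot 2q^{-5/2}\bigr)^w \le q^{-w/3} = Q^{-4}.
  \]
  There are at most $Q^3$ triples. So with probability $1-o(1)$, for every set $K$ of $w$
  labels, $Y_K$ has no three pairwise far elements. A maximal set of pairwise far
  elements of $Y_K$ then has at most two members, and every element of $Y_K$ differs
  from one of them in fewer than $m/\ell$ words. Therefore
  \[
    |Y_K| \le 2 \cdot 2^m|\Sigma|^{m/\ell} \le 2^{m+1}Q^{1/\ell} = \lambda. \qedhere
  \]
\end{proof}

\end{document}
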